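\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathcal{S}_\beta}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\pib}{\bm{\pi}}

\begin{document}
\title{Learning over all convergent first-order algorithms with one stable operator for all objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning to optimize (L2O) trains one update rule and then runs it on many objective functions. Martin and Furieri showed that the square-sum convergent algorithms for smooth non-convex objectives are gradient descent plus the output of a stable operator. The operator in their completeness proof depends on the objective, however, and completeness fails if it may depend only on the initial guess. We prove a complete parametrization of convergent first-order algorithms in which one stable operator serves all objectives and uses only measured values and gradients. The result also covers unknown smoothness constants, asymptotic convergence, and partial gradients. We then ask whether the stability requirement itself can be removed. For algorithms with a worst-case bound in terms of the initial optimality gap it can: these are exactly the rules obtained by clipping an arbitrary operator. For the whole convergent class it cannot: no Borel family with a complete separable parameter space gives all and only the convergent algorithms.
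\end{abstract}

\section{Introduction}
Training a neural network and tuning a feedback controller both lead to problems of the form
\begin{equation}\label{eq:problem}
\min\nolimits_{x\in\R^d}~f(x)\,,
\end{equation}
with $f$ smooth and non-convex. A first-order solver never receives $f$ as a whole. It sees values and gradients at the points it visits, and it should drive the gradient to zero whichever objective produced them.

Control theory certifies such solvers by treating them as feedback systems in which the objective is the uncertain part \cite{lessard}. Learning to optimize (L2O) instead fits the update rule to sample problems \cite{andry,chen}, which by itself gives no convergence guarantee. Guarantees can be restored by falling back on a classical method \cite{heaton}, by bounding the learned term by the current gradient \cite{banert}, or by learning only a preconditioner \cite{fahy}. Each of these gives a sufficient condition for convergence.

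Martin and Furieri \cite{mf} asked for a description of \emph{all} convergent algorithms. For $\beta$-smooth objectives and $0<\eta<1/\beta$, their main theorem identifies the algorithms with square-summable steps and gradients with the updates
\begin{equation}\label{eq:old}
\ub=-\eta\nabla f(\xb)+\Vb(\bm\delta^{x_0})\,,
\end{equation}
where $\Vb$ is a stable operator driven by the initial guess. This approach has been developed for linearly convergent methods \cite{mmf} and fixed-point iterations \cite{mb}, and it is reviewed in \cite{tutorial}. The completeness proofs in \cite{mf,mmf} construct the added term as a function of the objective, whereas training has to return one operator for all objectives. We are not aware of a complete parametrization with this property, nor of one for merely asymptotic convergence or for partial gradients.

\emph{Contributions:} Our main result, Theorem~\ref{th:main}, strengthens \cite[Theorem~1]{mf} by making the operator independent of the objective. We feed $\Vb$ two further signals, computed from the measurements, that are square-summable whatever the algorithm does. Stable operators then generate all and only the square-sum convergent first-order algorithms. The theorem allows every stepsize in $(0,2/\beta)$, and it includes the case where $\beta$ is unknown. Theorem~\ref{th:p} gives the corresponding result for asymptotic convergence, and Theorem~\ref{th:batch} does so for partial gradients, for which \cite{mf} has a sufficient condition only. Theorem~\ref{th:free} removes the stability requirement for algorithms with a worst-case bound, and Theorem~\ref{th:no} shows that this is impossible for the whole class.

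The proofs rest on smooth interpolation \cite{wells,alm,thg,ds}. As in the resisting-oracle arguments behind complexity lower bounds \cite{ny}, we use it to construct a second objective that the algorithm cannot distinguish from the true one.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm, $\xb=(x_0,x_1,\ldots)$ for a sequence, $x_{t:0}$ for its first $t+1$ terms, and $\norm{\xb}$ for its $\ell_2$ norm. Further, $\bm\delta^{x_0}=(x_0,0,\ldots)$ and $(a)_+=\max\{a,0\}$. We let $E_p=\ell_p$ for $p<\infty$, and $E_\infty$ is the space of sequences tending to zero. An operator $\Vb$ is causal if its output at time $t$ is a function $V_t(w_{t:0})$ of the inputs so far. The causal operators that map every $\ell_2$ input into $E_p$ form the set $\mathcal L_{2,p}$. Those in $\mathcal L_2=\mathcal L_{2,2}$ are called stable.

\section{Problem Formulation}
For $0<\beta<\infty$, let $\Sb$ be the set of functions $f:\R^d\to\R$ that are bounded from below and have a $\beta$-Lipschitz gradient. The union of these sets is denoted by $\mathcal S_\infty$, so $\beta=\infty$ means that no smoothness constant is known. We write $\beta_f$ for the Lipschitz constant of $\nabla f$ and $\Delta=\Delta(f,x_0)=f(x_0)-\inf f$ for the initial gap.

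A \emph{first-order rule} $\pib$ is a sequence of maps $\pi_t:\R^{(2d+1)(t+1)}\to\R^d$. On the objective $f$, it generates
\begin{equation}\label{eq:loop}
\begin{aligned}
x_{t+1}&=x_t+u_t\,,\qquad u_t=\pi_t(y_{t:0})\,,\\
y_t&=(x_t,\varphi_t,g_t)=(x_t,f(x_t),\nabla f(x_t))\,.
\end{aligned}
\end{equation}
The maps $\pi_t$ are arbitrary, so this covers every deterministic method that queries values and gradients.

\begin{definition}\label{def:conv}
A first-order rule belongs to $\Sigma_p(\beta)$ if $\ub\in E_p$ and $\nabla f(\xb)\in E_p$ for all $f\in\Sb$ and $x_0\in\R^d$. Two rules are \emph{equivalent} if they generate the same iterates for all $f\in\Sb$ and $x_0\in\R^d$.
\end{definition}

The cases $p=2$ and $p=\infty$ are the square-sum and asymptotic convergence of \cite{mf}. Following that paper, we consider the design problem
\begin{equation}\label{eq:meta}
\min_{\pib\in\Sigma_p(\beta)}~\mathbb E_{f\sim\mathcal F,\,x_0\sim\mathcal X_0}\left[\mathtt{MetaLoss}(f,\xb)\right]\,,
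\end{equation}
where $\mathcal F$ is a distribution on $\Sb$ and the loss may depend on the entire trajectory. Whenever an expectation is taken, rules and operators are understood to be Borel and the expectation to be well defined.

\begin{remark}[Dependence on the objective]\label{rem:dep}
The completeness proof in \cite{mf} sets $\Vb(\bm\delta^{x_0})=\ub+\eta\nabla f(\xb)$ along the trajectory of $\pib$ on $f$. This is valid if $\Vb$ may change with $f$. If it may not, \eqref{eq:old} can have a strictly larger optimal value than \eqref{eq:meta}; see Example~\ref{ex:gap}. One can always write $v_t=\pi_t(y_{t:0})+\eta g_t$ as a function of the measurements. But then $\vb\in\ell_2$ is a closed-loop condition to be checked for every $f$, just like the original constraint. The condition $\Vb\in\mathcal L_2$ is useful because it refers neither to the loop nor to the objectives.
\end{remark}

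\section{Main Results}
We first parametrize $\Sigma_2(\beta)$ and then $\Sigma_p(\beta)$ for $p>2$. Next, we study parametrizations without any stability requirement. Last, we treat partial gradients. All proofs are in the Appendix.

\subsection{Learning over all square-sum convergent first-order algorithms}
Fix $\beta\in(0,\infty]$. For $c\ge0$, let $L(c)=\beta$ if $\beta<\infty$ and $L(c)=1+c$ if $\beta=\infty$. Given triples $y_i=(x_i,\varphi_i,g_i)$, which need not come from a function, define
\begin{align*}
P_{ij}(c)&=\varphi_j-\varphi_i-\tfrac12(g_i+g_j)^\top(x_j-x_i)\\
&\quad-\frac{L(c)}4|x_j-x_i|^2+\frac{|g_j-g_i|^2}{4L(c)}\,,\\
Q_i(c)&=\varphi_0-\varphi_i+\frac{|g_i|^2}{2L(c)}-c\,.
\end{align*}
Both are continuous and non-increasing in $c$.

\begin{definition}\label{def:cons}
A finite or infinite sequence $y_0,y_1,\ldots$ is \emph{$c$-consistent} if $P_{ij}(c)\le0$ and $Q_i(c)\le0$ for all $i,j$.
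\end{definition}

The next lemma is a consequence of the extension theorem of Wells \cite{wells}, in the explicit form given in \cite{alm}. For finite data, see also \cite{thg} and, for the lower bound on the interpolant, \cite{ds}.

\begin{lemma}\label{le:interp}
A finite or infinite sequence is $c$-consistent if and only if some $F\in\mathcal S_{L(c)}$ with $\Delta(F,x_0)\le c$ satisfies $F(x_i)=\varphi_i$ and $\nabla F(x_i)=g_i$ for all $i$.
\end{lemma}

For measurements of $f\in\Sb$, let $c_t$ be the least $c\ge0$ for which $y_{t:0}$ is $c$-consistent, and let $c_{-1}=0$. This sequence is non-decreasing. By Lemma~\ref{le:interp}, it is bounded by $\Delta$ if $\beta<\infty$, and by $\max\{\Delta,\beta_f\}$ if $\beta=\infty$. For $\beta<\infty$, it is the running maximum
\begin{equation}\label{eq:ct}
c_t=\max\Big\{c_{t-1},~\varphi_0-\varphi_t+\frac{|g_t|^2}{2\beta}\Big\}\,,
\end{equation}
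which is the part of the initial gap that the measurements have revealed. For $\beta=\infty$, updating $c_t$ requires solving $O(t)$ scalar quadratic inequalities.

We now define the two new inputs of $\Vb$. Let $e_0=(\varphi_0,g_0)$ and
\begin{align}
e_t&=\frac{(\varphi_t-\varphi_{t-1}-g_{t-1}^\top u_{t-1},~g_t-g_{t-1})}{t\,(1+|u_{t-1}|^2)}\,,\quad t\ge1\,,\label{eq:e}\\
s_t&=\sqrt{c_t-c_{t-1}}\,,\quad t\ge0\,.\label{eq:s}
\end{align}
The signal $\mathbf e$ is a normalized prediction error, in the spirit of the Youla parametrization \cite{youla}. Smoothness and the inequality $r^2/2+r\le1+r^2$ give $|e_t|\le\beta_f/t$ for $t\ge1$. Moreover, $\norm{\mathbf s}^2=\lim_t c_t<\infty$. Hence
\begin{equation}\label{eq:w}
\wb=(\bm\delta^{x_0},\mathbf e,\mathbf s)\in\ell_2
\end{equation}
for every $f\in\Sb$ and \emph{every} sequence of updates, including divergent ones. We consider the rules
\begin{equation}\label{eq:rule}
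u_t=-\eta_tg_t+V_t(w_{t:0})\,,\qquad\eta_t=h/L(c_t)\,,
\end{equation}
where $h\in(0,2)$ is fixed. On histories that no $f\in\Sb$ can produce, the update is irrelevant and may be set to zero. For $\beta<\infty$, the stepsize is the constant $\eta=h/\beta$. For $\beta=\infty$, it is set from observed curvature, as in adaptive gradient methods \cite{malitsky}.

The following lemma extends \cite[Lemma~1]{mf}.

\begin{lemma}\label{le:suff}
Let $f\in\Sb$, and suppose that a trajectory satisfies $u_t=-\eta_tg_t+v_t$ with $\vb\in\ell_2$. Then $\ub,\gb\in\ell_2$. If $\beta<\infty$, then
\begin{equation}\label{eq:gain}
\norm{\gb}\le\frac{\sqrt{2\beta\Delta}+\beta\norm{\vb}}{1-|1-h|}\,.
\end{equation}
\end{lemma}

The converse is more delicate. A causal operator that imitates $\pib$ on all of $\Sb$ must also imitate it on every infinite stream whose finite parts each come from some $f\in\Sb$. On such a stream, $\pib$ may diverge; a linear objective is the simplest example. The signal $\mathbf s$ resolves this difficulty: by Lemma~\ref{le:interp}, it has finite energy exactly when a single function in $\Sb$ explains the whole stream.

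\begin{lemma}\label{le:nec}
Let $p\in[2,\infty]$ and $\pib\in\Sigma_p(\beta)$. There are operators $\Vb,\Zb\in\mathcal L_{2,p}$ such that, for all $f\in\Sb$ and $x_0\in\R^d$, the trajectory of $\pib$ satisfies
\begin{equation}\label{eq:match}
V_t(w_{t:0})=u_t+\eta_tg_t\,,\qquad Z_t(w_{t:0})=|g_t|\,.
\end{equation}
If all $\pi_t$ are Borel, continuous, or locally Lipschitz, then so are all $V_t$ and $Z_t$.
\end{lemma}

The operator $\Zb$ is used in the next subsection. Lemmas~\ref{le:suff} and~\ref{le:nec} give the main result.

\begin{theorem}\label{th:main}
Let $\beta\in(0,\infty]$ and $h\in(0,2)$. A first-order rule belongs to $\Sigma_2(\beta)$ if and only if it is equivalent to \eqref{eq:rule} for some $\Vb\in\mathcal L_2$, the same for all objectives. Consequently, for every loss and all distributions $\mathcal F$ and $\mathcal X_0$, problem \eqref{eq:meta} with $p=2$ is equivalent to
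\begin{align*}
\min_{\Vb\in\mathcal L_2}~~&\mathbb E_{f\sim\mathcal F,\,x_0\sim\mathcal X_0}\left[\mathtt{MetaLoss}(f,\xb)\right]\\
\mathrm{subject~to}~~&x_{t+1}=x_t-\eta_t\nabla f(x_t)+V_t(w_{t:0})\,.
\end{align*}
\end{theorem}

The parameter set is the same $\mathcal L_2$ as in \cite{mf}, so the stable recurrent models used there \cite{ren} apply with a larger input. The range of $h$ cannot be enlarged for $\beta<\infty$, since $h\ge2$ and $\Vb=0$ fail on $f(x)=\beta|x|^2/2$. If rules and operators are both allowed to inspect $f$ itself, then Lemma~\ref{le:suff} and the identity in Remark~\ref{rem:dep} give back the theorem of \cite{mf}, for all $\eta<2/\beta$.

\subsection{The case of asymptotic convergence}
For $p>2$, it is not enough to take $\Vb\in\mathcal L_{2,p}$ in \eqref{eq:rule}. A perturbation that lies in $\ell_p$ for all $p>2$ can prevent the gradient from vanishing; see Example~\ref{ex:ramp}. We therefore let a second, scalar-valued operator $\Zb$ predict a bound on the gradient, and we attenuate the learned term according to the accumulated excess:
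\begin{equation}\label{eq:rulep}
\begin{aligned}
u_t&=-\eta_tg_t+\frac{V_t(w_{t:0})}{1+t\,m_t}\,,\\
m_t&=\sum\nolimits_{k=0}^t\big(|g_k|-|Z_k(w_{k:0})|\big)_+\,.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:p}
Let $\beta\in(0,\infty]$, $h\in(0,2)$, and $p\in[2,\infty]$. A first-order rule belongs to $\Sigma_p(\beta)$ if and only if it is equivalent to \eqref{eq:rulep} for some $\Vb,\Zb\in\mathcal L_{2,p}$.
\end{theorem}

The attenuation is a continuous form of safeguarding \cite{heaton}. The theorem shows that, with a learned threshold driven by $\wb$, this safeguard excludes no convergent algorithm. It covers every exponent of interest, since $\Sigma_p(\beta)$ is empty for $p<2$ by Example~\ref{ex:empty}.

\subsection{Learning without a stability requirement}
Common learned optimizers, such as the recurrent network of \cite{andry}, need not be stable operators. We now show how to use them without modifying their architecture. In this subsection, $\beta<\infty$ and $\eta=h/\beta$ with $h\in(0,2)$.

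\begin{definition}
A first-order rule is \emph{uniformly convergent} if there is a non-decreasing $\kappa:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:unif}
\norm{\ub}+\eta\norm{\gb}\le\kappa(\Delta(f,x_0))
\end{equation}
for all $f\in\Sb$ and $x_0\in\R^d$.
\end{definition}

Let $\bm\Omega$ be \emph{any} causal operator and $\kappa:[0,\infty)\to[0,\infty)$ any non-decreasing function. Denoting by $\Pi_R$ the projection onto the ball of radius $R$ about the origin, and with $c_t$ as in \eqref{eq:ct}, set
\begin{equation}\label{eq:clip}
\begin{aligned}
u_t&=-\eta g_t+v_t\,,\qquad v_t=\Pi_{R_t}\big(\Omega_t(y_{t:0})\big)\,,\\
R_t&=\Big(\kappa(c_t)^2-\sum\nolimits_{k<t}|v_k|^2\Big)^{1/2}\,.
\end{aligned}
\end{equation}
The learned term draws on a budget, much like an energy tank in passivity-based control \cite{tank}. The budget grows as more of the initial gap is revealed. Implementing it requires storing three scalars: $\varphi_0$, $c_t$, and the energy spent.

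\begin{theorem}\label{th:free}
Up to equivalence, the rules \eqref{eq:clip} are exactly the uniformly convergent rules. More precisely:
\begin{enumerate}
\item For all $\bm\Omega$ and $\kappa$, the rule \eqref{eq:clip} is well defined and satisfies
\[
\norm{\gb}\le\frac{\sqrt{2\beta\Delta}+\beta\kappa(\Delta)}{1-|1-h|}\,,\quad\norm{\ub}\le\eta\norm{\gb}+\kappa(\Delta)\,.
\]
\item If $\pib$ satisfies \eqref{eq:unif}, it is equivalent to \eqref{eq:clip} with the same $\kappa$ and $\Omega_t=\pi_t+\eta g_t$.
\end{enumerate}
\end{theorem}

For $h=1$, a fixed $\kappa$ therefore admits every rule with bound $\kappa(\Delta)$, and only rules with bound $3\kappa(\Delta)+\sqrt{8\Delta/\beta}$. For instance, with $\kappa(c)=\gamma\sqrt{c/\beta}$, any network with any weights satisfies
\[
\min\nolimits_{t<T}|\nabla f(x_t)|^2\le(\sqrt2+\gamma)^2\beta\Delta/T\,.
\]

Recall that a Polish space is a separable, completely metrizable space. Examples are $\R^D$, the disjoint union of all $\R^D$, and the space of all causal operators with continuous components, under locally uniform convergence of each component. Every non-decreasing $\kappa$ has the continuous non-decreasing majorant $c\mapsto\int_c^{c+1}\kappa$. Hence Theorem~\ref{th:free} lists all continuous uniformly convergent rules by a parameter $(\bm\Omega,\kappa)$ that ranges freely over a Polish space. No such list exists for the whole convergent class.

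\begin{theorem}\label{th:no}
Let $\beta<\infty$, $d\ge1$, and let $\Theta$ be a Polish space. Suppose that $\pib^\theta\in\Sigma_\infty(\beta)$ for every $\theta\in\Theta$, and that each map $(\theta,y_{t:0})\mapsto\pi_t^\theta(y_{t:0})$ is Borel. Then some rule in $\Sigma_2(\beta)$ with $C^\infty$ components is not equivalent to any $\pib^\theta$.
\end{theorem}

Thus the requirement $\Vb\in\mathcal L_2$ in Theorem~\ref{th:main} cannot be replaced by a free parameter of this kind, even an infinite-dimensional one, and uniformity cannot be dropped from Theorem~\ref{th:free}.

\subsection{The case of partial gradients}
Let $f=\sum_{i=0}^{M-1}f_i$ with each $f_i\in\Sb$, and suppose that the components are queried cyclically:
\[
(\varphi_t,g_t)=\big(f_{t\bmod M}(x_t),\nabla f_{t\bmod M}(x_t)\big)\,.
\]
Definition~\ref{def:conv} now ranges over all tuples $(f_0,\ldots,f_{M-1})$, and it still concerns the full gradient $\nabla f(\xb)$. We make three changes.
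\begin{enumerate}
\item In Definition~\ref{def:cons}, $P_{ij}(c)\le0$ is imposed only for $i\equiv j\pmod M$, and $\varphi_{i\bmod M}$ replaces $\varphi_0$ in $Q_i$.
\item We set $e_t=(\varphi_t,g_t)$ for $t<M$. For $t\ge M$, we use \eqref{eq:e} with $\varphi_{t-M}$, $g_{t-M}$, and $x_t-x_{t-M}$ in place of $\varphi_{t-1}$, $g_{t-1}$, and $u_{t-1}$.
\item In \eqref{eq:rule} and \eqref{eq:rulep}, we take $\eta_t=h/(M^2L(c_t))$ and replace the sequence $\gb$ by the aggregated gradient $\bar g_t=\sum_{k=(t-M+1)_+}^tg_k$ of \cite{iag}.
\end{enumerate}

\begin{theorem}\label{th:batch}
With these changes, Theorems~\ref{th:main} and~\ref{th:p} hold for every $M\ge1$.
\end{theorem}

Unlike \cite[Theorem~2]{mf}, this result is complete, includes square-sum convergence, and needs no growth condition relating $\nabla f_i$ to $\nabla f$. In exchange, it stores $M$ gradients and assumes that each component, not only the sum, is bounded from below.

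\section{Examples}
The following analytical examples show why the ingredients above are needed. We take $d=1$, $x_0=0$, and $\beta<\infty$.

\begin{example}[An optimality gap for \eqref{eq:old}]\label{ex:gap}
Let $f(x)=\frac\beta2(x-a)^2$ with $a$ uniform on $\{1,2\}$, and let the loss be $f(x_1)$. Gradient descent with stepsize $1/\beta$ lies in $\Sigma_2(\beta)$ and has zero loss. Now use \eqref{eq:old} with one operator for both objectives, and let $\lambda=1-\eta\beta>0$. Then $x_1-a=v_0-\lambda a$, and $r=|v_0|$ does not depend on $a$. The expected loss is at least
\[
\tfrac\beta4\big((r-\lambda)^2+(r-2\lambda)^2\big)\ge\beta\lambda^2/8>0\,.
\]
The same bound holds for the variant \cite[Eq.~(13)]{mf}, in which measurements select the direction of $v_t$ but not its length.
\end{example}

\begin{example}[The signal $\mathbf s$ is needed]
Consider gradient descent with a stepsize $\eta'\in(0,2/\beta)$ different from $\eta$. For each $n$, some $f\in\Sb$ equals $-x$ near $[0,n\eta']$. On this objective, $e_0=(0,-1)$, $e_1=\cdots=e_n=0$, and $v_t=\eta'-\eta$ for $t\le n$. A causal operator of $(\bm\delta^{x_0},\mathbf e)$ that reproduces this rule thus maps a finitely supported input to a non-zero constant sequence, and is not stable. Likewise, no scheme that bounds $\norm{\vb}$ by a function of $y_0$ contains this rule.
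\end{example}

\begin{example}[Attenuation is needed for $p>2$]\label{ex:ramp}
Let $\alpha_k=2^{-k}$ and $A=4\eta+1/\beta$. Let $f=0$ on $(-\infty,0]$, and let the graph of $f'$ on $[0,\infty)$ consist of consecutive blocks $k=0,1,\ldots$. Block $k$ is a trapezoid of height $\alpha_k$ followed by one of height $-1$, both with slopes $\pm\beta$ and area $A$. Then $0\le f\le A$ and $f\in\Sb$. Block $k$ has length at most $4A/\alpha_k$ and contains an interval of length $4\eta$ on which $f'=-1$.

Apply $u_t=-\eta g_t+v_t$, with $v_t=2\eta\alpha_k$ while $x_t$ is in block $k$. Then $\eta\alpha_k\le u_t\le3\eta$, so $g_t=-1$ at least once in each block. At most $1+4A/(\eta\alpha_k^2)$ iterates lie in block $k$, so $\vb\in\ell_p$ for every $p>2$.
\end{example}

\begin{example}[No algorithm achieves $p<2$]\label{ex:empty}
By inclusion, it suffices to take $1<p<2$. Let $q=1/(p-1)>1$ and $f'(x)=-\epsilon(1+x^2)^{-q/2}$, so that $f\in\Sb$ for small $\epsilon>0$. If $\ub\in\ell_p$, H\"older's inequality gives $|x_t|=O(t^{1-1/p})$. Hence $|g_t|^p\ge C/t$ for some $C>0$ and all $t\ge1$, and $\gb\notin\ell_p$. For $d>1$, apply $f$ to the first coordinate.
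\end{example}

\section{Conclusion}
One stable operator suffices to represent any square-sum convergent first-order algorithm on all smooth objectives that are bounded from below, provided that its input records how much of the initial gap has been revealed. The same idea handles unknown smoothness, asymptotic convergence, and cyclic partial gradients. Algorithms with a worst-case bound admit a free parametrization, while the whole convergent class does not. Our results concern deterministic rules with exact measurements, and we have not evaluated the parametrizations numerically. Completeness under noisy or randomly sampled gradients remains open.

\begin{thebibliography}{99}
\bibitem{lessard} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, 2016.
\bibitem{andry} M. Andrychowicz \emph{et al.}, ``Learning to learn by gradient descent by gradient descent,'' \emph{NeurIPS}, 2016.
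\bibitem{chen} T. Chen \emph{et al.}, ``Learning to optimize: A primer and a benchmark,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{heaton} H. Heaton, X. Chen, Z. Wang, and W. Yin, ``Safeguarded learned convex optimization,'' \emph{AAAI}, 2023.
\bibitem{banert} S. Banert, J. Rudzusika, O. \"Oktem, and J. Adler, ``Accelerated forward-backward optimization using deep learning,'' \emph{SIAM J. Optim.}, 2024.
\bibitem{fahy} P. Fahy, M. Golbabaee, and M. J. Ehrhardt, ``Greedy learning to optimize with convergence guarantees,'' arXiv:2406.00260.
\bibitem{mf} A. Martin and L. Furieri, ``Learning to optimize with convergence guarantees using nonlinear system theory,'' arXiv:2403.09389.
\bibitem{mmf} A. Martin, I. R. Manchester, and L. Furieri, ``Learning to optimize with guarantees: A complete characterization of linearly convergent algorithms,'' arXiv:2508.00775.
\bibitem{mb} A. Martin and G. Belgioioso, ``Learning to accelerate Krasnosel'skii--Mann fixed-point iterations with guarantees,'' arXiv:2601.07665.
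\bibitem{tutorial} L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, ``Learning, adapting, and certifying control policies in system-level coordinates,'' arXiv:2612.12216.
\bibitem{wells} J. C. Wells, ``Differentiable functions on Banach spaces with Lipschitz derivatives,'' \emph{J. Differential Geom.}, 1973.
\bibitem{alm} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, 2018. Numbering as in arXiv:1706.02235.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Exact worst-case performance of first-order methods for composite convex optimization,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{ds} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' \emph{ICML}, 2020.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
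\bibitem{youla} D. C. Youla, H. A. Jabr, and J. J. Bongiorno, ``Modern Wiener--Hopf design of optimal controllers, Part II,'' \emph{IEEE Trans. Autom. Control}, 1976.
\bibitem{malitsky} Y. Malitsky and K. Mishchenko, ``Adaptive gradient descent without descent,'' \emph{ICML}, 2020.
\bibitem{ren} M. Revay, R. Wang, and I. R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{tank} F. Ferraguti, C. Secchi, and C. Fantuzzi, ``A tank-based approach to impedance control with variable stiffness,'' \emph{ICRA}, 2013.
\bibitem{iag} D. Blatt, A. O. Hero, and H. Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, 2007.
\bibitem{kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\end{thebibliography}

\appendix

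\begin{proof}[Proof of Lemma~\ref{le:interp}]
Write $L=L(c)$. We use two facts from \cite[Proposition~3.2 and Theorem~3.4]{alm}. First, the values and gradients of a function with $L$-Lipschitz gradient satisfy $P_{ij}(c)\le0$. Second, suppose that data on an arbitrary subset of $\R^d$ satisfy all these inequalities, and let
\begin{align*}
q_i(x)&=\varphi_i+g_i^\top(x-x_i)+\tfrac L2|x-x_i|^2\,,\\
F&=\operatorname{conv}\big(\inf\nolimits_iq_i+\tfrac L2|\cdot|^2\big)-\tfrac L2|\cdot|^2\,,
\end{align*}
where $\operatorname{conv}$ is the convex envelope. Then $F$ interpolates the values and gradients, and $\nabla F$ is $L$-Lipschitz.

If an interpolant as in the statement exists, the first fact gives $P_{ij}(c)\le0$. Also, $\varphi_0-c\le F(x_i-g_i/L)\le\varphi_i-|g_i|^2/(2L)$, which is $Q_i(c)\le0$.

Conversely, let the data be $c$-consistent. If $x_i=x_j$, then $P_{ij}(c)\le0$ and $P_{ji}(c)\le0$ force $g_i=g_j$ and $\varphi_i=\varphi_j$. Hence the second fact applies. We have $\min q_i=\varphi_i-|g_i|^2/(2L)\ge\varphi_0-c$. The convex function $\varphi_0-c+\frac L2|\cdot|^2$ therefore lies below $\inf_iq_i+\frac L2|\cdot|^2$, and so below its convex envelope. Thus $F\ge\varphi_0-c$.
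\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:suff}]
Let $c_\infty=\lim_tc_t<\infty$ and $L=L(c_\infty)$. The infinite measurement sequence is $c_\infty$-consistent, so it is interpolated by some $F\in\mathcal S_L$. We work with $F$ because $L$ may be smaller than $\beta_f$.

The numbers $1/\eta_t$ are non-decreasing with limit $L/h>L/2$. Choose $\mu>0$ and $t_0$ such that $1/\eta_t\ge L/2+\mu$ for $t\ge t_0$. Since $g_t=(v_t-u_t)/\eta_t$, for such $t$ we have
\begin{align*}
F(x_{t+1})-F(x_t)&\le g_t^\top u_t+\tfrac L2|u_t|^2\\
&\le\tfrac Lh|v_t||u_t|-\mu|u_t|^2\,.
\end{align*}
Let $U_T^2=\sum_{t=t_0}^T|u_t|^2$. Summing gives
\[
\mu U_T^2\le F(x_{t_0})-\inf F+\tfrac Lh\norm{\vb}U_T\,,
\]
so $U_T$ is bounded. Hence $\ub\in\ell_2$, and $\gb\in\ell_2$ because $|g_t|\le\frac Lh|v_t-u_t|$.

If $\beta<\infty$, then $g_t+\beta u_t=(1-h)g_t+\beta v_t$, and the descent inequality can be written as
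\[
2\beta\big(f(x_{t+1})-f(x_t)\big)\le|(1-h)g_t+\beta v_t|^2-|g_t|^2\,.
\]
With $G_T^2=\sum_{t\le T}|g_t|^2$, summation and the triangle inequality give $G_T^2\le2\beta\Delta+(|1-h|G_T+\beta\norm{\vb})^2$. Thus $G_T\le\sqrt{2\beta\Delta}+|1-h|G_T+\beta\norm{\vb}$, which yields \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:nec}]
\emph{Construction.} Let $\wb=(\mathbf a,\mathbf e,\mathbf s)$ be an arbitrary input. We decode it into triples $\hat y_t=(\hat x_t,\hat\varphi_t,\hat g_t)$ by setting $\hat x_0=a_0$, $(\hat\varphi_0,\hat g_0)=e_0$, and
\begin{align*}
\hat u_t&=\pi_t(\hat y_{t:0})\,,\qquad\hat x_{t+1}=\hat x_t+\hat u_t\,,\\
(\hat\varphi_{t+1},\hat g_{t+1})&=(\hat\varphi_t+\hat g_t^\top\hat u_t,~\hat g_t)\\
&\quad+(t+1)(1+|\hat u_t|^2)\,e_{t+1}\,.
\end{align*}
Let $\hat c_t=\sum_{k\le t}s_k^2$, and let $\hat P_{ij}$ and $\hat Q_i$ be computed from the decoded triples. Define
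\begin{align*}
r_t&=\max_{k\le t}~\max_{i,j\le k}~\max\{0,\hat P_{ij}(\hat c_k),\hat Q_i(\hat c_k)\}\,,\\
V_t&=(1-tr_t)_+\big(\hat u_t+h\hat g_t/L(\hat c_t)\big)\,,\\
Z_t&=(1-tr_t)_+|\hat g_t|\,.
\end{align*}
These operators are causal and involve no objective function. Each component is a finite composition of $\pi_0,\ldots,\pi_t$ with locally Lipschitz maps, which proves the regularity claim.

\emph{Stability.} Let $\wb\in\ell_2$. The sequence $r_t$ is non-decreasing. If $r_k>0$ for some $k$, both outputs vanish for $t\ge\max\{k,1/r_k\}$ and so lie in $E_p$.

Otherwise, $\hat y_{k:0}$ is $\hat c_k$-consistent for every $k$. By monotonicity in $c$, the whole decoded sequence is $\hat c$-consistent for $\hat c=\norm{\mathbf s}^2<\infty$. Lemma~\ref{le:interp} provides one function $F\in\mathcal S_{L(\hat c)}\subseteq\Sb$ that interpolates all of it. Since $\hat x_{t+1}=\hat x_t+\pi_t(\hat y_{t:0})$, the decoded sequence is the trajectory of $\pib$ on $F$ from $\hat x_0$. As $\pib\in\Sigma_p(\beta)$, we obtain $\hat{\ub},\hat{\gb}\in E_p$. Since $L(\hat c_t)\ge L(0)>0$, both outputs lie in $E_p$.

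\emph{Matching.} Let $\wb$ come from the trajectory of $\pib$ on some $f\in\Sb$. The decoder inverts \eqref{eq:e}, so $\hat y_t=y_t$ and $\hat u_t=u_t$ by induction. By \eqref{eq:s}, $\hat c_t=c_t$. Hence $r_t=0$ for all $t$, and \eqref{eq:match} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Vb\in\mathcal L_2$ and $f\in\Sb$. Since $w_{t:0}$ and $\eta_t$ are functions of $y_{t:0}$, the rule \eqref{eq:rule} defines a unique trajectory. Along it, $\wb\in\ell_2$ by \eqref{eq:w}. Thus $\Vb(\wb)\in\ell_2$, and Lemma~\ref{le:suff} gives $\ub,\gb\in\ell_2$.

Conversely, let $\pib\in\Sigma_2(\beta)$ and take $\Vb$ from Lemma~\ref{le:nec}. Run $\pib$ and \eqref{eq:rule} on the same $f\in\Sb$ from the same $x_0$. If they have produced the same $y_{t:0}$, they have the same $w_{t:0}$ and $\eta_t$. By \eqref{eq:match}, they then apply the same $u_t$. By induction, the two rules are equivalent.

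Both directions preserve Borel measurability, by Lemma~\ref{le:nec} and because the sets of $c$-consistent histories are closed. The two design problems therefore range over the same maps $(f,x_0)\mapsto\xb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:p}]
Let $\Vb,\Zb\in\mathcal L_{2,p}$ and consider a trajectory of \eqref{eq:rulep} on $f\in\Sb$. By \eqref{eq:w}, $\Vb(\wb)$ and $\Zb(\wb)$ lie in $E_p$. If $m_t=0$ for all $t$, then $|g_t|\le|Z_t(w_{t:0})|$. Hence $\gb\in E_p$, and $\ub\in E_p$ because $\eta_t$ is bounded. Otherwise, $m_t\ge m_k>0$ for some $k$ and all $t\ge k$. As $\Vb(\wb)$ is bounded, the term added to $-\eta_tg_t$ is $O(1/t)$. Lemma~\ref{le:suff} then gives $\ub,\gb\in\ell_2\subseteq E_p$.

Conversely, for $\pib\in\Sigma_p(\beta)$, take $\Vb$ and $\Zb$ from Lemma~\ref{le:nec}. Along every trajectory of $\pib$, \eqref{eq:match} gives $m_t=0$. The induction in the previous proof then applies unchanged.
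\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
1) Since $\kappa(c_t)$ is non-decreasing, induction shows that $R_t$ is real and that $\sum_{k\le t}|v_k|^2\le\kappa(c_t)^2$. As $c_t\le\Delta$, we obtain $\norm{\vb}\le\kappa(\Delta)$. The two bounds follow from \eqref{eq:gain} and $\ub=-\eta\gb+\vb$.

2) Consider the trajectory of $\pib$ on $f\in\Sb$ and fix $t$. By Lemma~\ref{le:interp}, some $F\in\Sb$ with $\Delta(F,x_0)\le c_t$ interpolates $y_{t:0}$. On $F$, the rule $\pib$ produces the same $y_{t:0}$, and hence the same $u_{t:0}$. Applying \eqref{eq:unif} to $F$ gives
\[
\sum\nolimits_{k\le t}|u_k+\eta g_k|^2\le\kappa(c_t)^2\,.
\]
If \eqref{eq:clip} has followed $\pib$ before time $t$, this inequality states that $|\Omega_t(y_{t:0})|\le R_t$. The projection then leaves its argument unchanged, so \eqref{eq:clip} also follows $\pib$ at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:no}]
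A \emph{tree} is a set $\mathcal T$ of finite words over $\{1,2,\ldots\}$ that is closed under taking prefixes. A \emph{branch} is an infinite word all of whose prefixes lie in $\mathcal T$, and $\mathcal T$ is \emph{well-founded} if it has no branch. Identified with their indicator functions, trees form a Polish space. The set of well-founded trees is complete coanalytic, and in particular not analytic \cite[Sections~27.A and~32.B]{kechris}. That is, it is not the projection of a Borel subset of the product of the space of trees with a Polish space. We show that it would be such a projection if the theorem failed.

\emph{Objectives.} Let $\xi\in\R^d$ be a unit vector. Choose a $C^\infty$ function $\psi\ge0$ supported in $(-\frac12,\frac12)$ with $\psi(0)>0$, $\psi'(0)=0$, and $|\psi''|\le\beta$. For an infinite word $b=(b_0,b_1,\ldots)$, let
\[
f_b(x)=\sum\nolimits_{k\ge0}\psi(\xi^\top x-k)/b_k\,.
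\]
The terms have disjoint supports, so $f_b\in\Sb$.

\emph{Rules.} Choose $C^\infty$ functions $\rho_n:\R\to[0,1]$, $n\ge1$, with pairwise disjoint supports and $\rho_n(\psi(0)/n)=1$. For a word $\sigma$, let $\tau_k(\sigma)=\sum_{j<k}\sigma_j$. If $\sigma$ has finite length $m\ge1$, let $\tau(\sigma)=\tau_m(\sigma)$ and
\[
K_\sigma=\prod\nolimits_{k<m}\rho_{\sigma_k}\big(\varphi_{\tau_k(\sigma)}\big)\,.
\]
This is a function of the measurements up to time $\tau(\sigma)-1$. Define
\[
\pi_t^{\mathcal T}=-g_t/\beta+\xi\sum\nolimits_{\sigma\in\mathcal T:\,\tau(\sigma)=t+1}K_\sigma\,.
\]
Only finitely many words have $\tau(\sigma)=t+1$. Hence $\pi_t^{\mathcal T}$ is $C^\infty$ in $y_{t:0}$ and jointly continuous in $(\mathcal T,y_{t:0})$.

\emph{Well-founded trees give convergent rules.} Fix a measurement sequence and call $\sigma$ active if $K_\sigma\ne0$. Of any two active words, one is a prefix of the other. Indeed, if they first differed at index $k$, they would have the same $\tau_k$, and $\varphi_{\tau_k}$ would lie in two disjoint supports. Infinitely many active words in $\mathcal T$ would thus define a branch. If $\mathcal T$ is well-founded, the term added to $-g_t/\beta$ is therefore non-zero only finitely often. Lemma~\ref{le:suff} with $h=1$ gives $\pib^{\mathcal T}\in\Sigma_2(\beta)$.

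\emph{Branches give divergent trajectories.} Let $b$ be a branch of $\mathcal T$, and consider the sequence
\begin{equation}\label{eq:bad}
x_t=k\xi\quad\text{for }\tau_k(b)\le t<\tau_{k+1}(b)\,.
\end{equation}
On $f_b$, its measurements are $g_t=0$ and $\varphi_t=\psi(0)/b_k$. Every non-empty prefix $\sigma$ of $b$ has $K_\sigma=1$, so no other word is active. Thus $\pi_t^{\mathcal T}=\xi$ if $t=\tau_k(b)-1$ for some $k\ge1$, and $\pi_t^{\mathcal T}=0$ otherwise. It follows that \eqref{eq:bad} is the trajectory of $\pib^{\mathcal T}$ on $f_b$ from $x_0=0$. Its steps do not tend to zero.

\emph{Contradiction.} Let $\mathcal A$ be the set of pairs $(\mathcal T,\theta)$ such that $\pib^{\mathcal T}$ and $\pib^\theta$ generate the same iterates from $x_0=0$ on every $f_{b'}$ with $b'$ eventually equal to $1$. There are countably many such $b'$, and each iterate is a Borel function of $\mathcal T$ or of $\theta$. Hence $\mathcal A$ is Borel. If the theorem fails, every well-founded tree lies in the projection of $\mathcal A$.

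Suppose now that $(\mathcal T,\theta)\in\mathcal A$ and that $\mathcal T$ has a branch $b$. Given $n$, let $b'=(b_0,\ldots,b_n,1,1,\ldots)$. The functions $f_b$ and $f_{b'}$ agree on the open set $\{\xi^\top x<n+\frac12\}$, which contains the points \eqref{eq:bad} with $t<\tau_{n+1}(b)$. For these times, \eqref{eq:bad} is therefore followed by $\pib^{\mathcal T}$ on $f_{b'}$, hence by $\pib^\theta$ on $f_{b'}$, and hence by $\pib^\theta$ on $f_b$. As $n$ is arbitrary, $\pib^\theta$ follows \eqref{eq:bad} forever on $f_b$, contradicting $\pib^\theta\in\Sigma_\infty(\beta)$. The projection of $\mathcal A$ is thus exactly the set of well-founded trees, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:batch}]
Apply Lemma~\ref{le:interp} to each residue class modulo $M$. An infinite sequence is $c$-consistent in the modified sense if and only if, for each $i<M$, the $i$th class is interpolated by some $F_i\in\mathcal S_{L(c)}$ with $\Delta(F_i,x_i)\le c$. In particular, every trajectory has $c_t\le\max_{i<M}\max\{\Delta(f_i,x_i),\beta_{f_i}\}$. Also, $|e_t|\le\max_i\beta_{f_i}/t$ for $t\ge M$. Hence \eqref{eq:w} still holds.

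Let $F=\sum_iF_i$, where the $F_i$ have $L$-Lipschitz gradients and interpolate the measurements. For $t\ge M-1$, the sum $\bar g_t$ contains one gradient of each component, so
\begin{equation}\label{eq:delay}
\begin{aligned}
|\nabla F(x_t)-\bar g_t|&\le L\sum\nolimits_{k=1}^{M-1}|x_t-x_{t-k}|\\
&\le L\sum\nolimits_{j=1}^{M-1}(M-j)|u_{t-j}|\,.
\end{aligned}
\end{equation}
Consequently, whenever $\ub\in E_p$,
\begin{equation}\label{eq:equiv}
\nabla F(\xb)\in E_p\iff\bar{\gb}\in E_p\,.
\end{equation}
This applies in particular to $F=f$.

\emph{Sufficiency.} Suppose that $u_t=-\eta_t\bar g_t+v_t$ with $\vb\in\ell_2$. Let $L=L(\lim_tc_t)$ and choose interpolants $F_i\in\mathcal S_L$. The numbers $1/\eta_t$ are non-decreasing with limit $M^2L/h$. Choose $\mu>0$ and $t_0\ge M$ such that $1/\eta_t\ge M^2L/2+\mu$ for $t\ge t_0$. Since $\nabla F$ is $ML$-Lipschitz, \eqref{eq:delay} and $\bar g_t=(v_t-u_t)/\eta_t$ give
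\begin{align*}
F(x_{t+1})-F(x_t)&\le\tfrac{M^2L}h|v_t||u_t|\\
&\quad-\big(\tfrac{M(M-1)L}2+\mu\big)|u_t|^2\\
&\quad+\tfrac L2\sum_{j=1}^{M-1}(M-j)\big(|u_{t-j}|^2+|u_t|^2\big)\,.
\end{align*}
Sum over $t_0\le t\le T$, and let $U_T^2=\sum_{t=t_0}^T|u_t|^2$. The last line contributes at most $\frac{M(M-1)L}2U_T^2$, plus a constant determined by the steps before $t_0$. As $F$ is bounded from below, $\mu U_T^2\le C+\frac{M^2L}h\norm{\vb}U_T$ with $C$ independent of $T$. Hence $\ub\in\ell_2$, then $\bar{\gb}\in\ell_2$, and finally $\nabla f(\xb)\in\ell_2$ by \eqref{eq:equiv}. This replaces the first claim of Lemma~\ref{le:suff}.

\emph{Completeness.} In the proof of Lemma~\ref{le:nec}, keep the recursion for $\hat x_t$ and decode $(\hat\varphi_t,\hat g_t)=e_t$ for $t<M$. For $t\ge M$, let $D_t=\hat x_t-\hat x_{t-M}$ and
\[
(\hat\varphi_t,\hat g_t)=(\hat\varphi_{t-M}+\hat g_{t-M}^\top D_t,~\hat g_{t-M})+t(1+|D_t|^2)e_t\,.
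\]
Define $r_t$ from the modified consistency inequalities. Define $V_t$ and $Z_t$ with the aggregated decoded gradient and the stepsize $h/(M^2L(\hat c_t))$.

For an input in $\ell_2$, either the outputs are eventually zero, or the decoded sequence is a trajectory of $\pib$ on interpolants $F_0,\ldots,F_{M-1}\in\Sb$. In the second case, $\hat{\ub}$ and $\nabla F(\hat{\xb})$ lie in $E_p$. By \eqref{eq:equiv}, so does the aggregated decoded gradient. Hence $\Vb,\Zb\in\mathcal L_{2,p}$. On trajectories of $\pib$, the decoder again returns the measurements and $r_t=0$, so \eqref{eq:match} holds with $\bar g_t$ in place of $g_t$.

The proofs of Theorems~\ref{th:main} and~\ref{th:p} now apply with $\bar{\gb}$ in place of $\gb$. In the case $m_t\equiv0$, they give $\bar{\gb},\ub\in E_p$, and \eqref{eq:equiv} yields $\nabla f(\xb)\in E_p$.
\end{proof}

\end{document}
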